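# Provably noise-adaptive learning of a distribution from pairs of noisy copies

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $P$ be an unknown distribution on a cube in $\mathbb R^d$. We observe $n$ pairs $(X+Z,X+Z')$, where $X\sim P$ and the independent errors $Z,Z'$ share an unknown law $\nu$. The goal is to learn $P$ in Wasserstein distance. Existing guarantees either restrict the characteristic function of the noise or give a worst-case logarithmic rate.

We construct a single estimator that competes, for every $\nu$, with the best deconvolution procedure that knows $\nu$. Suppose such a procedure reaches accuracy $\varepsilon$ from $N$ observations, on a cube larger by a constant factor. Then our estimator reaches accuracy $O(\varepsilon\log(1/\varepsilon))$ from $N^2$ pairs, up to logarithms and a factor measuring the tails of $\nu$. This factor is $N^{o(1)}$ when all moments are finite. The noise may be asymmetric or singular, and its characteristic function may vanish on open sets. We prove that the exponent two cannot be improved. We also give a polynomial-time algorithm that uses $N^4\operatorname{poly}(1/\varepsilon)$ pairs, up to the same factors.

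## 1 Introduction

Data are often recorded with additive noise, while the object of interest is the distribution of the clean signal. Recovering it is the deconvolution problem. Its difficulty depends on the noise law: the optimal error decays polynomially in the sample size for some laws and logarithmically for others. Classical methods assume that this law is known. A common substitute for that knowledge is to measure each signal twice, as in the following two settings.

**Learning from noisy pairs.** In imaging, two exposures of a scene are often easier to obtain than a clean image or a calibrated sensor model. Lehtinen et al. (2018) showed that such pairs suffice to train a denoiser. It is natural to ask how many are needed to learn the clean distribution.

**Repeated measurements.** In statistics and econometrics, two readings of a latent quantity are used to separate it from measurement error. Kotlarski (1967) proved identifiability when the characteristic functions do not vanish. Li and Vuong (1998) turned this result into an estimator.

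The available rates are of two kinds. Polynomial rates require structure, such as a nonvanishing characteristic function with prescribed decay (Li and Vuong, 1998; Comte and Kappus, 2015). Capitao-Miniconi, Gassiat and Lehéricy (2024) removed these conditions and obtained a logarithmic rate, which is optimal for the worst noise. They left open whether their procedure can be made to adapt to favourable noise. We settle a general form of this adaptation problem, for compactly supported signals and identically distributed errors.

> Is there one estimator that, for every noise law, performs nearly as well as deconvolution with that law known? How many more samples must it use?

**Overview of approach and contributions.** We first show that if deconvolution is easy with known noise, then the characters $e^{iu\cdot x}$ have nearly unbiased estimators of small total variance. We then apply these estimators under any other model that fits the pairs. They must still estimate the characters, up to one unknown phase per frequency. Comparing neighbouring frequencies shows that these phases amount to a translation. The argument never divides by the characteristic function of the noise. Our results are as follows.

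1. An estimator with no tuning parameters needs essentially the square of the known-noise sample size (Theorem 1). For noise with all moments finite, a polynomial rate exponent is at worst halved, and a logarithmic rate is preserved.
2. A two-stage algorithm gives a polynomial comparison in polynomial time, for fixed $d$ (Theorem 2).
3. No estimator can replace the square by a smaller power, even for bounded noise (Theorem 3).

**Outline of paper.** Section 2 fixes the model, and Section 3 defines the estimators. Sections 4 and 5 analyse them. Section 6 proves the lower bound. Section 7 discusses related work, and Section 8 lists open directions. The appendix proves an auxiliary Fourier estimate.

## 2 Problem setup

Write $Q_r=[-r,r]^d$, and let $\mathcal P$ be the set of mean-zero probability measures on $Q_1$. We observe $n\ge3$ independent copies of
$$
(Y,Y')=(X+Z,\;X+Z'),\qquad X\sim P\in\mathcal P,\quad Z,Z'\sim\nu,
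$$
where $X,Z,Z'$ are independent and $\nu$ is any probability measure on $\mathbb R^d$. Centring $P$ removes the ambiguity of shifting signal and noise in opposite directions. The loss is the Wasserstein distance $W_1$.

Our benchmark is the minimax risk of classical deconvolution,
$$
R_N(\nu)=\inf_{\widetilde P}\ \sup_{P:\,P(Q_6)=1}\ \mathbb E\,W_1(\widetilde P,P).
$$
Here $\widetilde P$ knows $\nu$ and receives $N$ independent observations from $P*\nu$. The benchmark uses the larger cube $Q_6$ because our proof evaluates functions at shifted arguments. We measure the tails of the noise by
$$
\rho_N(\nu)=\min\{\rho\ge1:\nu(Q_\rho^c)\le 1/N\}.
$$

**Notation.** For vectors, $|u|$ is the maximum norm. Constants, including those in $\lesssim$ and $O(\cdot)$, depend only on $d$ unless indicated otherwise. Put $e_u(x)=e^{iu\cdot x}$. For a finite measure or integrable function $\mu$, put $\varphi_\mu(u)=\int e_u\,d\mu$.

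Let $\Gamma_T=\mathbb Z^d\cap Q_T$ and $\Gamma_T^*=\Gamma_T\setminus\{0\}$. For $u\in\Gamma_T^*$, its *parent* $u^-$ is obtained by moving its last nonzero coordinate one step towards zero. This defines a spanning tree of $\Gamma_T$ rooted at $0$.

With $k(y)=\prod_j(1-|y_j|)_+$, define
$$
K_ug=(ke_u)*g,\qquad S_\nu g(x)=\int g(x+z)\,d\nu(z).
$$
These operators commute, and
$$
K_ue_u=e_u,\qquad |K_ug(y)|\le\|g\|_{L^2(y+Q_1)}.\tag{2.1}
$$

The following lemma, proved in the appendix, converts Fourier estimates into Wasserstein estimates.

**Lemma 1.** *Let $P,P'$ be probability measures on $Q_3$, and let $T\ge2$ be an integer. Suppose complex numbers $(y_u)_{u\in\Gamma_T}$ satisfy $y_0=1$ and, for $u\in\Gamma_T^*$,*
$$
|\varphi_P(u)-y_u\varphi_{P'}(u)|\le s_u,\qquad |y_u-y_{u^-}|\le s'_u .
$$
*Then*
$$
W_1(P,P')\lesssim\frac1T+\Big(\sum_{u\in\Gamma_T^*}\frac{s_u^2}{|u|^2}\Big)^{1/2}+(\log T)^d\sum_{u\in\Gamma_T^*}\frac{s'_u}{|u|}.
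$$

For example, suppose that with $\nu$ known, each $\varphi_P(u)$ has a one-sample unbiased estimator of variance at most $v$, for all $P$ on $Q_6$. Fit the law of $X/2$ by least squares with weights $|u|^{-2}$. Lemma 1 with $y_u\equiv1$ gives
$$
R_N(\nu)\lesssim\frac1T+\Big(\frac vN\sum_{u\in\Gamma_T^*}|u|^{-2}\Big)^{1/2}.\tag{2.2}
$$

## 3 Two estimators

### 3.1 A minimum-distance estimator

Let $\mathcal G$ consist of the constant function $1$ and the functions
$$
G_{z,u}(y)=k(y-z)e_u(y),\qquad z\in Q_n,\ u\in\Gamma_n.
$$
Let $\mathcal F$ consist of the products $F(y,y')=G(y)\overline{G'(y')}$ with $G,G'\in\mathcal G$. Note that $|F|\le1$, and that $F\in\mathcal F$ implies $|F|\in\mathcal F$.

Write $L$ for the law of a pair, $L_n$ for the empirical law, and $LF=\int F\,dL$. Set $\lambda=C_0\log n/n$ for a sufficiently large constant $C_0$. A candidate model $(P^*,\nu^*)$, with $P^*\in\mathcal P$ and pair law $L^*$, is *feasible* if
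$$
|L_nF-L^*F|\le\sqrt{\lambda L^*|F|}+\lambda\qquad\text{for all }F\in\mathcal F.\tag{3.1}
$$
Enumerate the finitely supported candidates with rational atoms and weights. The estimator $\widehat P_n$ is the signal law of the first feasible one, or the point mass at $0$ if there is none. It depends only on the data and is not computationally efficient.

### 3.2 A two-stage spectral algorithm

Our second estimator learns, for each frequency $u$, a function whose conditional mean given $X$ is nearly a multiple of $e_u(X)$. It then aligns the phases of these multiples.

Draw independent uniform vectors $a_1,\dots,a_n\in Q_2$, and put $D_ug(y,a)=e_{-u}(a)K_ug(y+a)-K_ug(y)$. For $g\in L^2(\mathbb R^d)$, define
$$
\widehat M_u(g)=\frac1n\operatorname{Re}\sum_i K_ug(Y_i)\overline{K_ug(Y_i')},\qquad
\widehat J_u(g)=\frac1n\operatorname{Re}\sum_i D_ug(Y_i,a_i)\overline{D_ug(Y_i',a_i)}.
$$
Let $\xi=C_1\sqrt{\log n/n}$ for a sufficiently large constant $C_1$, and let $\operatorname{sgn}z=z/|z|$.

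**Algorithm 1** (input: the pairs and an integer $T\ge2$).

*Stage 1: learning the characters.*

1. For each $u\in\Gamma_T$, let $\widehat g_u$ minimise $\widehat J_u(g)+2\xi\|g\|_2^2$ subject to $\widehat M_u(g)=1$. Put $\widehat\gamma_u=K_u\widehat g_u$.
2. Compute $m_u=n^{-1}\sum_i\widehat\gamma_u(Y_i)$ and, for $u\ne0$, $r_u=n^{-1}\sum_i\widehat\gamma_u(Y_i)\overline{\widehat\gamma_{u^-}(Y_i')}$.

*Stage 2: unwrapping the phases.*

3. Set $\widehat c_0=\operatorname{sgn}m_0$ and $\widehat c_u=\widehat c_{u^-}\operatorname{sgn}r_u$.
4. Among probability measures $\widetilde P$ on a grid of mesh $T^{-d-2}$ in $Q_2$, minimise the largest absolute real or imaginary part of $\varphi_{\widetilde P}(u)-m_u/\widehat c_u$ over $u\in\Gamma_T$. Centre the minimiser and output it.

If a step is undefined, the algorithm outputs the point mass at $0$.

The forms in Step 1 depend on only $4n$ linear functionals of $g$, whose Gram matrix is explicit in terms of $k*k$. Step 1 is therefore a generalised eigenvalue problem of order at most $4n$. Step 4 is a linear program. For fixed $d$, the running time in real arithmetic is polynomial in $n$ and $T$.

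## 4 Analysis for the minimum-distance estimator

**Theorem 1.** *There is a constant $C=C(d)$ with the following property. Let $\nu$ be any noise law, let $N\ge1$ and $R_N(\nu)\le\varepsilon\le1/2$, and put $\rho=\rho_N(\nu)$.*

1. *If $n\ge CN^2\rho^{2d}(\log n)^C$, then*
$$
\sup_{P\in\mathcal P}\mathbb E\,W_1(\widehat P_n,P)\le C\varepsilon\log(1/\varepsilon).
$$
2. *If $n\ge C\varepsilon^{-2d}N^2\rho^{2d}(\log n)^C$, then*
$$
\sup_{P\in\mathcal P}\mathbb E\,W_1(\widehat P_n,P)\le C\varepsilon.
$$

A finite $p$th moment gives $\rho_N(\nu)\le C_\nu N^{1/p}$, and the proof shows that $R_N(\nu)\gtrsim1/N$. This yields the following corollary.

**Corollary 1.** *Let $\varepsilon_n=R_{\lfloor n^\gamma\rfloor}(\nu)$. The following bounds on $\sup_{P\in\mathcal P}\mathbb E\,W_1(\widehat P_n,P)$ hold for all sufficiently large $n$.*

1. *If all moments of $\nu$ are finite and $0<\gamma<1/2$, the risk is $O(\varepsilon_n\log(2+1/\varepsilon_n))$.*
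2. *If $\nu$ has a finite moment of order $p>0$ and $0<\gamma<(2+2d+2d/p)^{-1}$, the risk is $O(\varepsilon_n)$.*

We make three remarks before giving the proof.

1. Logarithmic rates are preserved up to a constant. For Gaussian noise, $R_N=O_\nu((\log N)^{-1/2})$ (Dedecker and Michel, 2013). The estimator attains this order without being told that the noise is Gaussian.

2. Polynomial rates survive gaps in the spectrum. Suppose $\nu$ has an atom and all moments finite. Its characteristic function may still vanish on open sets. By Wiener's theorem, averages of $|\varphi_\nu|^2$ over large cubes are bounded below, uniformly in their position. Hence some set $E=\{|\varphi_\nu|\ge c_\nu\}$ fills a fixed fraction of every cube of a fixed size. For such sets, the Logvinenko–Sereda theorem (see Kovrijkine, 2001) gives $\int_E|\varphi_f|^2\ge c'_\nu\|f\|_2^2$ for all $f\in L^2(Q_7)$.

   By duality, $S_\nu g=e_u$ on $Q_7$ has a solution with $\|g\|_2$ bounded uniformly in $u$. Then $K_ug(Y)$ is a bounded unbiased estimator of $\varphi_P(u)$. By (2.2) and Corollary 1, our risk is at most $n^{-1/(2\max\{d,2\})+o(1)}$.

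3. The theorem is a guarantee for all noise laws at once. On a particular class of laws, a specialised estimator can lose less than a square.

**Proof of Theorem 1.** The loss is bounded, so we may assume that $\varepsilon$ is smaller than a constant depending on $d$. Put
$$
\ell=\log(1/\varepsilon),\quad b=\varepsilon^{d+3},\quad \tau=\frac1{N\rho^d},\quad \Omega=Q_{\rho+7},\quad p_r(z)=\nu(z+Q_r),\quad w=p_3+\tau.
$$
Extend functions $g\in L^2(\Omega)$ by zero, and let $\|g\|_w^2=\int_\Omega|g|^2w$. The central quantity is
$$
V(u)=\inf\big\{\|g\|_w^2:\ g\in L^2(\Omega),\ \|S_\nu g-e_u\|_{L^2(Q_4)}\le b\big\}.\tag{4.1}
$$
It measures the variance needed to estimate $e_u$ with negligible bias. Jensen's inequality gives $\|S_\nu g\|_{L^2(Q_3)}\le\|g\|_w$, so $V(u)\ge1$.

We first show that if $V(u)$ is large, then the noise nearly erases some wave packet with frequency close to $u$.

**Lemma 2.** *If $V(u)>V>0$, there are a frequency $v$ with $|v-u|\lesssim\ell^2$ and a real function $f$ supported in $Q_5$ such that*
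$$
\|f\|_2\gtrsim1,\qquad
|\varphi_f(\omega)|\lesssim e^{-\sqrt{|\omega-v|}}+e^{-\sqrt{|\omega+v|}},\qquad
\int_{Q_{\rho+6}}\frac{(f*\nu)^2}{p_4+\tau}\le\frac1V.\tag{4.2}
$$

*Proof.* The set $\{S_\nu g:\|g\|_w^2\le V\}$ is convex, balanced and weakly compact in $L^2(Q_4)$. It misses the closed ball of radius $b$ about $e_u$. Since $\int f\,S_\nu g=\int(f*\nu)g$, separation gives $f_0\in L^2(Q_4)$ with
$$
1=\varphi_{f_0}(u)\ge b\|f_0\|_2+\sqrt V\Big(\int_\Omega\frac{|f_0*\nu|^2}{w}\Big)^{1/2}.
$$
In particular, $\|\varphi_{f_0}\|_\infty\lesssim1/b$.

Let $v$ maximise $|\varphi_{f_0}(\omega)|e^{-\sqrt{|\omega-u|}}$. The maximum is at least $1$. Hence $|\varphi_{f_0}(v)|\ge1$ and $|v-u|\lesssim\ell^2$. By subadditivity of the square root,
$$
|\varphi_{f_0}(\omega)|\le|\varphi_{f_0}(v)|\,e^{\sqrt{|\omega-v|}}\qquad\text{for all }\omega.
$$

Fix a probability density $\chi$ on $Q_1$ with $|\varphi_\chi(\omega)|\lesssim e^{-2\sqrt{|\omega|}}$. The infinite convolution of the uniform densities on $Q_{j^{-3/2}/3}$, $j\ge1$, has this property. Set
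$$
f_1=\frac{(\chi e_{-v})*f_0}{\varphi_{f_0}(v)}.
$$
This function is supported in $Q_5$ and satisfies $|\varphi_{f_1}(\omega)|\lesssim e^{-\sqrt{|\omega-v|}}$. Also $\varphi_{f_1}(v)=1$, so $\|f_1\|_2\gtrsim1$.

Jensen's inequality gives $|f_1*\nu|^2\le\chi*|f_0*\nu|^2$. For $y\in Q_{\rho+6}$ and $x\in Q_1$, we have $y-x\in\Omega$ and $w(y-x)\le p_4(y)+\tau$. Thus $\int_{Q_{\rho+6}}|f_1*\nu|^2/(p_4+\tau)\le1/V$. Take $f$ to be the real or imaginary part of $f_1$, whichever has the larger norm. ∎

Such packets obstruct estimation even when the noise is known. The assumption $R_N(\nu)\le\varepsilon$ therefore limits their number.

**Lemma 3.** *There is a constant $c>0$ such that*
$$
V(u)\lesssim N\varepsilon^2(|u|+\ell^2)^2\qquad\text{for }|u|\le c/\varepsilon,\tag{4.3}
$$
$$
\sum_{u\in\Gamma_r}V(u)\lesssim N\varepsilon^2r^2\ell^{2d+6}\qquad\text{for }1\le r\le c/(\varepsilon\ell).\tag{4.4}
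$$

*Proof.* Let $f_1,\dots,f_m$ satisfy (4.2) for the same $V$, with frequencies $|v_i|\le R$, where $1\le R\le1/\varepsilon$. Suppose $|v_i\pm v_j|\ge D$ for $i\ne j$, where $D$ is a large constant. Put $H=1$ if $m=1$, and $H=\ell$ otherwise. We claim that
$$
mV\lesssim N\varepsilon^2R^2H\qquad\text{whenever }\varepsilon RH\text{ is below a sufficiently small constant}.\tag{4.5}
$$

*A family of signals.* By (4.2) and Fourier inversion, $\|\nabla^jf_i\|_\infty\lesssim R^j$ for $j=0,1,2$. Plancherel's theorem gives
$$
|\langle f_i,f_j\rangle|\lesssim\sum_\pm \exp\big(-\tfrac12\sqrt{|v_i\pm v_j|}\big).
$$
For large $D$, diagonal dominance therefore yields $\|\sum_i\theta_if_i\|_2^2\gtrsim\sum_i\theta_i^2$.

For $\theta\in\{-1,1\}^m$, put $F_\theta=\sum_i\theta_if_i$. Call $\theta$ *good* if
$$
\|F_\theta\|_\infty+R^{-1}\|\nabla F_\theta\|_\infty\le C_2\sqrt{mH},\qquad
\int_{Q_{\rho+6}}\frac{(F_\theta*\nu)^2}{p_4+\tau}\le\frac{4m}V,
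$$
where $C_2$ is a large constant. If $m=1$, both signs are good.

In general, at least half of all $\theta$ are good. Indeed, $m\lesssim R^d$, so a net of $Q_5$ with mesh $1/(mR)$ has $\varepsilon^{-O(1)}$ points. For uniform $\theta$, Hoeffding's inequality on this net gives the first condition with probability at least $3/4$. Markov's inequality does the same for the second.

Set $\alpha=c_1\min\{(mH)^{-1/2},(V/N)^{1/2}\}$, with $c_1$ small. For good $\theta$, let $P_\theta$ have density $(1+\alpha F_\theta)/z_\theta$ on $Q_6$, where $z_\theta$ is the normalising constant. This is well defined because $|\alpha F_\theta|\le C_2c_1\le1/2$. Let $P_0$ be uniform on $Q_6$.

*Information.* The density of $P_0*\nu$ is $p_6/12^d$. The likelihood ratio of $P_\theta*\nu$ with respect to it is proportional to $1+U$, where $U=\alpha(F_\theta*\nu)/p_6$ and $|U|\le C_2c_1$. Hence
$$
\chi^2(P_\theta*\nu\,\|\,P_0*\nu)\lesssim\int U^2p_6.
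$$
On $Q_{\rho+6}\cap\{p_6\ge\tau\}$ we have $p_4+\tau\le2p_6$, so this region contributes at most $8\alpha^2m/V$. On its complement, $\int p_6\lesssim\tau\rho^d+\nu(Q_\rho^c)\lesssim1/N$. The Kullback–Leibler divergence for $N$ observations is therefore $O(c_1^2m)$.

*Separation.* Suppose good $\theta,\theta'$ differ in at least $m/4$ coordinates. The difference of their densities on $Q_6$ is
$$
\Delta=(z_\theta^{-1}-z_{\theta'}^{-1})(1+\alpha F_{\theta'})+\alpha(F_\theta-F_{\theta'})/z_\theta.
$$
It equals $z_\theta^{-1}-z_{\theta'}^{-1}$ on $Q_6\setminus Q_5$, so this constant is $O(\|\Delta\|_2)$. It follows that $\|\Delta\|_2\gtrsim\alpha\|F_\theta-F_{\theta'}\|_2\gtrsim\alpha\sqrt m$. Using $\Delta$ itself as a test function on $Q_6$, we obtain
$$
W_1(P_\theta,P_{\theta'})\ge\frac{\|\Delta\|_2^2}{\operatorname{Lip}(\Delta)}\gtrsim\frac{\alpha\sqrt{m/H}}R.
$$

Greedy selection gives at least $e^{m/8}/2$ good vectors with this separation. Fix $c_1$ sufficiently small. Fano's inequality applies when $m$ exceeds an absolute constant, and Le Cam's inequality applies when $m=1$ (Tsybakov, 2009, Chapter 2). In both cases,
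$$
\varepsilon\ge R_N(\nu)\gtrsim\frac1R\min\Big\{\frac1H,\sqrt{\frac{mV}{NH}}\Big\}.
$$
If $\varepsilon RH$ is small, the minimum cannot be its first term. This proves (4.5) in these cases. The remaining, bounded values of $m$ follow from the case $m=1$.

*Counting.* Lemma 2 and (4.5) with $m=1$ give (4.3).

For (4.4), fix $V$ and take a packet for each $u\in\Gamma_r$ with $V(u)>V$. Choose a maximal subfamily with $|v_i\pm v_j|\ge D$, and let $m$ be its size. Each such $u$ is within $O(\ell^2)$ of some $\pm v_i$. Applying (4.5) with $R=r+O(\ell^2)$ gives
$$
\#\{u\in\Gamma_r:V(u)>V\}\lesssim\ell^{2d}m\lesssim N\varepsilon^2r^2\ell^{2d+5}/V.
$$
Thus the $j$th largest value of $V(u)$ on $\Gamma_r$ is $O(N\varepsilon^2r^2\ell^{2d+5}/j)$. Summing over $j$ proves (4.4). ∎

Taking $u=0$ in (4.3) gives $1\lesssim N\varepsilon^2\ell^4\lesssim N\varepsilon$. Under either hypothesis of the theorem, we therefore have $1/\varepsilon\le n$ and $\ell\le\log n$.

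Next, we compare feasible candidates with the true model. Put $\kappa=\rho^d\sqrt\lambda$. For large $C$, the hypotheses imply $\sqrt\lambda\le\tau$ and $\rho+8\le n$.

**Lemma 4.** *With probability at least $1-1/n$, the enumeration contains a feasible candidate, and every feasible candidate satisfies*
$$
\Big|(L-L^*)\big[K_ug(y+a)\overline{K_vg'(y'+a')}\big]\Big|\lesssim\kappa\|g\|_w\|g'\|_w\tag{4.6}
$$
*for all $u,v\in\Gamma_n$, $a,a'\in Q_1$ and $g,g'\in L^2(\Omega)$. The bound remains true if either factor on the left is replaced by $1$ and its norm on the right by $1$.*

*Proof.* The class $\mathcal F$ has an $n^{-2}$-net in the uniform norm with $n^{O(1)}$ elements. Also $\operatorname{Var}_LF\le L|F|$. Bernstein's inequality and a union bound show that, with probability at least $1-1/n$,
$$
|L_nF-LF|\le\tfrac12\big(\sqrt{\lambda L|F|}+\lambda\big)\qquad\text{for all }F\in\mathcal F.
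$$
For fixed $n$, the class $\mathcal F$ is uniformly bounded and uniformly Lipschitz. Any sufficiently close weak approximation of $(P,\nu)$ is therefore feasible, and the enumeration contains one.

For a feasible candidate, applying (3.1) to $|F|$ gives $L^*|F|\lesssim L_n|F|+\lambda\lesssim L|F|+\lambda$. Hence
$$
|LF-L^*F|\lesssim\sqrt{\lambda L|F|}+\lambda.\tag{4.7}
$$
Now write
$$
K_ug(y+a)=\int_\Omega G_{z-a,u}(y)\,e_u(a-z)\,g(z)\,dz.
$$
Since $|G_{z-a,u}(X+Z)|\le\mathbf 1\{Z\in z+Q_3\}$, the function $F=G_{z-a,u}\otimes\overline{G_{z'-a',v}}$ satisfies $L|F|\le p_3(z)p_3(z')$. As $\sqrt\lambda\le\tau$, the right side of (4.7) is at most $\sqrt{\lambda w(z)w(z')}$.

Integrate in $z,z'$ and use $\int|g|\sqrt w\le|\Omega|^{1/2}\|g\|_w$ to obtain (4.6). For a constant factor, replace the corresponding $p_3$ by $1$ and omit that integration. ∎

The final lemma is a quantitative form of identifiability. It assumes nothing about the noise law of the competing model.

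**Lemma 5.** *Let $P,P^*\in\mathcal P$, let $\nu^*$ be any noise law, and let $T\ge2$ be an integer. Suppose that bounded functions $(\gamma_u)_{u\in\Gamma_T}$, with $\gamma_0=1$, satisfy*
$$
\Big|L^*\big[\gamma_u(y+a)\overline{\gamma_v(y'+a')}\big]-e_u(a)e_{-v}(a')\varphi_P(u-v)\Big|\le\delta_u+\delta_v\tag{4.8}
$$
*for all $u,v\in\Gamma_T$ and $a,a'\in Q_1$. Assume $\delta_0=0$, and that all $\delta_u$ are below a sufficiently small constant. Then*
$$
W_1(P,P^*)\lesssim\frac1T+\Big(\sum_{u\in\Gamma_T^*}\frac{\delta_u}{|u|^2}\Big)^{1/2}+(\log T)^d\sum_{u\in\Gamma_T^*}\frac{\delta_u}{|u|}.
$$

*Proof.* In this proof, $X$ and $\widetilde X$ are independent with law $P^*$. Put $q_u=e_{-u}S_{\nu^*}\gamma_u$. Conditioning on $X$ in (4.8) gives
$$
\mathbb E\big[q_u(X+a)\overline{q_v(X+a')}\,e_{u-v}(X)\big]=\varphi_P(u-v)+O(\delta_u+\delta_v).\tag{4.9}
$$

*Each $q_u$ is nearly constant.* Taking $v=u$ and expanding the square, we find
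$$
\mathbb E|q_u(X)|^2=1+O(\delta_u),\qquad \mathbb E|q_u(X+a)-q_u(X)|^2\lesssim\delta_u\quad(a\in Q_1).
$$
Average the second bound over $a=\widetilde X$. By symmetry, both $q_u(X)$ and $q_u(\widetilde X)$ are within $O(\sqrt{\delta_u})$ of $q_u(X+\widetilde X)$ in $L^2$. Thus $\operatorname{Var}q_u(X)\lesssim\delta_u$. Writing $c_u=\mathbb Eq_u(X)$ and $\zeta_u=q_u-c_u$, we get
$$
|c_u|=1+O(\delta_u),\qquad\mathbb E|\zeta_u(X+a)|^2\lesssim\delta_u\quad(a\in Q_1).\tag{4.10}
$$

*The first-order errors cancel.* Fix $u,v\in\Gamma_T$, and put $\eta=u-v$ and $\delta=\delta_u+\delta_v$. Define $A_u^\eta(a)=\mathbb E[\zeta_u(X+a)e_\eta(X)]$. Expanding (4.9) and using (4.10) gives
$$
\varphi_P(\eta)=c_u\overline{c_v}\,\varphi_{P^*}(\eta)+\overline{c_v}A_u^\eta(a)+c_u\overline{A_v^{-\eta}(a')}+O(\delta).
$$
Varying $a$ with $a'$ fixed shows that $A_u^\eta(a)=A_u^\eta(0)+O(\delta)$ on $Q_1$. In the case $v=u$, we have $A_u^0(0)=0$, so $A_u^0(a)=O(\delta_u)$ on $Q_1$. By Fubini's theorem,
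$$
\mathbb EA_u^\eta(\widetilde X)=\mathbb E\big[\zeta_u(X+\widetilde X)e_\eta(X)\big]=\mathbb E\big[A_u^0(X)e_\eta(X)\big]=O(\delta_u).
$$
Hence $A_u^\eta(0)=O(\delta)$. Exchanging $u$ and $v$ gives $A_v^{-\eta}(0)=O(\delta)$. We conclude that
$$
\varphi_P(u-v)=c_u\overline{c_v}\,\varphi_{P^*}(u-v)+O(\delta_u+\delta_v).\tag{4.11}
$$

*The phases form a translation.* If $\eta$ is a coordinate unit vector, then $\varphi_P(\eta)$ and $\varphi_{P^*}(\eta)$ have real parts at least $\cos1$ and arguments in $[-1,1]$. Define $t\in Q_2$ by $\eta\cdot t=\arg\varphi_P(\eta)-\arg\varphi_{P^*}(\eta)$ for these $\eta$.

For $v=u^-$, equations (4.10) and (4.11) give $c_u\overline{c_v}=e_{u-v}(t)+O(\delta_u+\delta_v)$. Thus $y_u=c_ue_{-u}(t)$ satisfies $y_0=1$ and
$$
|y_u-y_{u^-}|\lesssim\delta_u+\delta_{u^-}.
$$
Let $P'$ be the translate of $P^*$ by $t$, which is supported in $Q_3$. Taking $v=0$ in (4.11) gives
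$$
|\varphi_P(u)-y_u\varphi_{P'}(u)|\lesssim\delta_u\le\sqrt{\delta_u}.
$$
Each vertex of the tree has at most $2d$ children, and $|u^-|\le|u|$. Lemma 1 therefore gives the stated bound for $W_1(P,P')$. Since $P$ and $P^*$ are centred, $\|t\|_2\le W_1(P,P')$. Hence $W_1(P,P^*)\le2W_1(P,P')$. ∎

We now combine the lemmas. Take $T=\lfloor c/(\varepsilon\ell)\rfloor$ in part 1 and $T=\lfloor c/\varepsilon\rfloor$ in part 2.

For $u\in\Gamma_T^*$, choose $g_u$ admissible in (4.1) with $\|g_u\|_w^2\le2V(u)$, and put $\gamma_u=K_ug_u$. By (2.1), $|S_\nu\gamma_u-e_u|\le b$ on $Q_3$. The true pair law thus satisfies (4.8) with error $O(b)$. On the event of Lemma 4, every feasible candidate satisfies (4.8) with
$$
\delta_u=C_3(\kappa V(u)+b)\qquad(u\ne0).
$$
Here we used $V(u)\ge1$ when one of the two frequencies is zero.

By increasing $C$, we can make $\kappa N\ell^{3d+7}$ as small as we wish in part 1. In part 2, the same holds for $\varepsilon^{-d}\kappa N\ell^{3d+7}$. Use (4.4) in the first case, and sum (4.3) in the second. Since $br^d\le\varepsilon^4r^2$ for $1\le r\le T$, both cases give
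$$
\sum_{u\in\Gamma_r}\delta_u\le\varepsilon^2r^2\ell^{-d-1}\qquad(1\le r\le T).
$$
In particular, all $\delta_u$ are small. Summing over dyadic ranges of $|u|$ yields
$$
\sum_{u\in\Gamma_T^*}\frac{\delta_u}{|u|^2}\lesssim\varepsilon^2,\qquad
(\log T)^d\sum_{u\in\Gamma_T^*}\frac{\delta_u}{|u|}\lesssim\varepsilon^2T\lesssim\varepsilon.
$$
Lemma 5 gives $W_1(\widehat P_n,P)\lesssim1/T+\varepsilon$. The exceptional event contributes $O(1/n)=O(\varepsilon)$ to the risk. Both parts of Theorem 1 follow. ∎

## 5 Analysis for the two-stage algorithm

**Theorem 2.** *There are constants $c',C>0$, depending only on $d$, with the following property. Let $\nu$ be any noise law and $T\ge2$ an integer. If*
$$
R_N(\nu)\le c'/T\qquad\text{and}\qquad n\ge CT^{2d+8}N^4\rho_N(\nu)^{2d}\log n,
$$
*then Algorithm 1 has expected $W_1$ error at most $C/T$ for every $P\in\mathcal P$.*

**Proof.** Use the notation of Section 4 with $\varepsilon=c'/T$. For $g\in L^2(\mathbb R^d)$, put $q=e_{-u}S_\nu K_ug$. The expectations of the forms in Stage 1 are
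$$
M_u(g)=\mathbb E|q(X)|^2,\qquad J_u(g)=\mathbb E|q(X+a)-q(X)|^2,
$$
where $X\sim P$ and $a$ is independent and uniform on $Q_2$.

The linear and sesquilinear forms used in Steps 1 and 2 are averages of independent bounded elements of a Hilbert space. The space is either $L^2$ or the Hilbert–Schmidt operators on $L^2$. Their expected deviations in norm are $O(n^{-1/2})$. By the bounded differences inequality and a union bound, all of them are within $\xi$ of their means in operator norm with probability at least $1-1/n$. We work on this event.

By (4.3), each $u\in\Gamma_T$ has an admissible $g_u$ in (4.1) with
$$
\|g_u\|_2^2\le2V(u)/\tau\lesssim N^2\rho^d.
$$
Its function $q$ is within $b$ of $1$ on $Q_3$. Put $\delta=b^2+\xi N^2\rho^d$. For small $c'$ and large $C$, the number $\delta T^{d+4}$ is as small as we wish.

It follows that $\widehat M_u(g_u)\ge1/2$, and a multiple of $g_u$ is feasible in Step 1 with objective $O(\delta)$. The objective always dominates $J_u(g)+\xi\|g\|_2^2$. Therefore
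$$
J_u(\widehat g_u)+\xi\|\widehat g_u\|_2^2\lesssim\delta,\qquad M_u(\widehat g_u)=1+O(\delta).
$$

Let $q_u$ correspond to $\widehat g_u$, now regarded as a fixed function. If $U$ is uniform on $Q_1$ and independent of $X$, then $U-X\in Q_2$. Hence
$$
\operatorname{Var}q_u(X)\le\mathbb E|q_u(U)-q_u(X)|^2\le2^dJ_u(\widehat g_u)\lesssim\delta.
$$
With $c_u=\mathbb Eq_u(X)$, we obtain $|c_u|=1+O(\delta)$ and
$$
m_u=c_u\varphi_P(u)+O(\sqrt\delta),\qquad r_u=c_u\overline{c_{u^-}}\,\varphi_P(u-u^-)+O(\sqrt\delta).
$$

Define $t\in Q_1$ by $\eta\cdot t=\arg\varphi_P(\eta)$ for coordinate unit vectors $\eta$. Recall that $|\varphi_P(\eta)|\ge\cos1$. Away from zero, projection onto the unit circle increases errors by at most a constant factor (cf. Cucuringu and Tyagi, 2018, Lemma 2). Paths from the root have length at most $dT$, so
$$
\widehat c_u=c_ue_u(t)+O(T\sqrt\delta),\qquad m_u/\widehat c_u=e_{-u}(t)\varphi_P(u)+O(T\sqrt\delta).
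$$

Let $P'$ be the translate of $P$ by $-t$. Rounding $P'$ to the grid changes its Fourier coefficients on $\Gamma_T$ by $O(T^{-d-1})$. The minimiser in Step 4 therefore matches those of $P'$ within $O(T\sqrt\delta+T^{-d-1})$. Lemma 1 with $y_u\equiv1$ gives
$$
W_1(\widetilde P,P')\lesssim T^{-1}+T^{d/2}\big(T\sqrt\delta+T^{-d-1}\big)\lesssim T^{-1}.
$$
Centring both measures at most doubles this distance. The exceptional event contributes $O(1/n)$. ∎

## 6 Optimality of the exponent two

**Theorem 3.** *Fix an integer $m\ge1$. For every sufficiently small $h>0$, there are two noise laws $\nu_\pm$ supported in $Q_{21}$ with the following properties.*

1. *For $N=\lceil h^{-m-2d-6}\rceil$, we have $R_N(\nu_\pm)\lesssim h^2$.*
2. *Every estimator based on $n\le h^{-2m}/4$ pairs has risk $\gtrsim h$ for some $P\in\mathcal P$ and one of these two laws.*

Here $\rho_N\le21$, and $2m/(m+2d+6)\to2$ as $m\to\infty$. Thus $N^2$ in Theorem 1 cannot be replaced by $N^{2-\eta}$ for any $\eta>0$, whatever the estimator. This remains true if any fixed power of $1/\varepsilon$ is allowed in the sample size.

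**Proof.** We give the construction for $d=1$. In higher dimensions, place it on the first coordinate axis. We write $O(h^\infty)$ for quantities that are $O(h^j)$ for every fixed $j$.

The signal will lie on a fine lattice whose offset is cancelled by the noise. The offset is revealed only when both errors come from a rare component.

*Construction.* Fix a smooth even probability density $\beta$ supported in $[-1/2,1/2]$, with $\varphi_\beta\ge0$. For $s=\pm h/4$, let $\mu_s$ be the probability measure on $h\mathbb Z+s$ with weights proportional to $h\beta(x)$. Poisson summation shows that its normalising constant is $1+O(h^\infty)$, its mean is $O(h^\infty)$, and
$$
\varphi_{\mu_{-s}}(u)=\sum_{j\in\mathbb Z}\varphi_\beta(u-2\pi j/h)\,e^{-2\pi ijs/h}+O(h^\infty).\tag{6.1}
$$

Fix a smooth, real, odd, $2\pi$-periodic function $\vartheta$ with $\vartheta(\omega)=\omega$ on $[-1,1]$. The Fourier coefficients of $e^{\pm i\vartheta/4}$ are real and rapidly decreasing. Hence there is a real signed measure $\iota_s$ on $h\mathbb Z-s$ with
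$$
\varphi_{\iota_s}(u)=\exp\big(i(s/h)\vartheta(hu)-ius\big).
$$
This transform has modulus one. It equals $e^{-2\pi ijs/h}$ whenever $|u-2\pi j/h|\le1/h$.

Truncate $\iota_s$ to a fixed neighbourhood of zero on which $\beta\ge\beta(0)/2$. This changes it by $O(h^\infty)$ in total variation. Its atoms have modulus at most one, so $\mu_{-s}+ch\iota_s$ is nonnegative for a small constant $c>0$. Its mass is $1+ch+O(h^\infty)$. Let $\sigma_s$ be its normalisation.

On the intervals $|u-2\pi j/h|\le1/h$, the leading term of (6.1) has the same phase as $\varphi_{\iota_s}$. Outside them, (6.1) is $O(h^\infty)$. Therefore
$$
|\varphi_{\sigma_s}(u)|\gtrsim h\qquad\text{for all }u.
$$

Put $\alpha=h^m$. Under $\nu_s$, the error is drawn from $\mu_{-s}$ with probability $1-\alpha$. Otherwise it is $20$ plus a draw from $\sigma_s$.

*Known noise.* For any signal supported in $[-6,6]$, the event $Y>10$ identifies the rare component. Thus
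$$
\frac{\mathbf 1\{Y>10\}\,e^{iu(Y-20)}}{\alpha\,\varphi_{\sigma_s}(u)}
$$
is unbiased for $\varphi_P(u)$, with variance $O(\alpha^{-1}h^{-2})$. In dimension $d$, multiply it by the character of the remaining, noiseless coordinates. Applying (2.2) with $T=\lceil h^{-2}\rceil$ proves part 1.

*Unknown noise.* Take $P_s=\mu_s$. If both errors have law $\mu_{-s}$, the probability of $(y,y')\in(h\mathbb Z)^2$ is, up to $O(h^\infty)$,
$$
h^3\sum_{x\in h\mathbb Z+s}\beta(x)\beta(y-x)\beta(y'-x)
=h^2\int\beta(x)\beta(y-x)\beta(y'-x)\,dx+O(h^\infty).
$$
If the first error law is replaced by the signed measure $\iota_s$, the corresponding mass is
$$
h^2(F*\iota_s)(y)+O(h^\infty)=h^2F(y)+O(h^\infty),\qquad F(x)=\beta(x)\beta(y'-x).
$$
The equality holds because $\varphi_{\iota_s}=1+O(h^\infty)$ on $[-1/h,1/h]$, while $\varphi_F$ decays rapidly, uniformly in $y'$.

Neither leading term depends on $s$, and only $O(h^{-2})$ lattice points carry mass. By linearity, the two pair laws agree up to $O(h^\infty)$ outside the event that both errors are rare. Their total variation distance is therefore at most $\alpha^2+O(h^\infty)\le2\alpha^2$.

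For $n\le1/(4\alpha^2)$, the sample laws are within total variation distance $1/2$. The supports of the two signals are $h/2$ apart, so their $W_1$ distance is at least $h/2$.

Finally, move the $O(h^\infty)$ mean of each signal into its noise. This places the signals in $\mathcal P$, and changes neither the data laws nor $R_N$. Le Cam's inequality proves part 2. ∎

## 7 Related work

### 7.1 Deconvolution from repeated measurements

Li and Vuong (1998) estimate the characteristic function by integrating a logarithmic derivative. Their rates were improved by Comte and Kappus (2015), Kurisu and Otsu (2022), and Chen and Zhang (2025), under nonvanishing and decay conditions. Delaigle, Hall and Meister (2008) treat symmetric errors, for which $Y-Y'$ gives access to the noise law. Evdokimov and White (2012) extend identification to characteristic functions with zeros. Al-Ghattas et al. (2025) develop a multivariate Kotlarski formula and treat vanishing Fourier transforms in a multi-reference alignment model.

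### 7.2 Unrestricted noise

Gassiat, Le Corff and Lehéricy (2022) use analyticity of the signal's characteristic function to deconvolve with unknown noise. Capitao-Miniconi, Gassiat and Lehéricy (2023) apply this approach to supports and singular distributions.

The closest work is Capitao-Miniconi, Gassiat and Lehéricy (2024). For compactly supported densities of Sobolev smoothness $s$, they prove that the worst-case squared $L^2$ risk is of order $(\log\log n/\log n)^{2s}$. They also combine their estimator with that of Comte and Kappus, obtaining a faster rate for supersmooth signals with ordinary smooth noise. Their worst-case result allows different laws for the two errors. We require a common law, use $W_1$, and need no density. To our knowledge, Theorem 1 is the first comparison with the known-noise risk that holds for each individual noise law.

### 7.3 Techniques

Neumann (2007) proved consistency of a minimum-distance estimator in this model. The duality between lower bounds and linear estimators in Lemmas 2 and 3 follows ideas of Donoho and Liu (1991) and Polyanskiy and Wu (2019). We add a localisation in frequency, which makes the bias negligible and lets us sum the variances.

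Stage 1 of Algorithm 1 resembles kernel canonical correlation analysis (Bach and Jordan, 2002). Stage 2 is path-following phase unwrapping (Itoh, 1982). Cucuringu and Tyagi (2018) use a quadratic program with one quadratic constraint, followed by projection onto the circle and unwrapping, to recover a function from modulo samples.

## 8 Concluding remarks and future work

For compactly supported signals and light-tailed noise, a second noisy copy can replace knowledge of the noise law. The sample size is essentially squared in the worst case, and this loss is unavoidable. Several questions remain.

- Our polynomial-time algorithm has exponent four. Can an efficient algorithm attain exponent two?
- We have not determined the best dependence on the tail radius, or whether the factor $\log(1/\varepsilon)$ and the enlargement of the cube can be removed.
- Lemma 5 uses the common noise law to express a cross-moment as a square. Errors with different laws need another argument.

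## Appendix: Proof of Lemma 1

Let $F$ be $1$-Lipschitz on $Q_3$, with $F(0)=0$. Since $3<\pi$, it extends to an $O(1)$-Lipschitz function that is $2\pi$-periodic in each coordinate. Convolution with a product of Jackson kernels gives an $O(1)$-Lipschitz trigonometric polynomial $F_T=\sum_{u\in\Gamma_T}a_ue_u$ with $\|F-F_T\|_\infty\lesssim1/T$. Parseval's identity gives $\sum_u|u|^2|a_u|^2\lesssim1$. We have
$$
\int F_T\,d(P-P')=\sum_{u\in\Gamma_T^*}a_u\big(\varphi_P(u)-y_u\varphi_{P'}(u)\big)+\int\sum_{u\in\Gamma_T^*}a_u(y_u-1)e_u\,dP'.
$$
By Cauchy–Schwarz, the first term is $O\big((\sum s_u^2/|u|^2)^{1/2}\big)$.

Let $B(u)$ consist of $u$ and its descendants in the tree. Telescoping $y_u-1$ along paths from the root rewrites the second integrand as
$$
\sum_{u\in\Gamma_T^*}(y_u-y_{u^-})\sum_{v\in B(u)}a_ve_v.
$$
Each $B(u)$ is a product of integer intervals, and all its elements satisfy $|v|\ge|u|$. By the bound on the $L^1$ norm of the Dirichlet kernel, Fourier projection onto $B(u)$ has $L^\infty$ operator norm $O((\log T)^d)$.

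This projection annihilates polynomials with spectrum in $\Gamma_{|u|-1}$. By Jackson's theorem, one such polynomial approximates $F_T$ within $O(1/|u|)$. The inner sum is therefore uniformly $O((\log T)^d/|u|)$. Summing over $u$ and taking the supremum over $F$ proves the lemma. ∎
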